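# Time-Variant Transfer of Value Functions without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that transfer value functions keep a prior, possibly time-variant, on the optimal value function of the next task, and they model nothing else. We prove that, in entropy-regularized reinforcement learning, such a prior suffices to control a stochastic environment from ordinary trajectories. Our algorithm is a form of Q-learning that acts on the weights of the prior. Its regret is bounded by a variational free energy: a squared approximation error plus a Kullback-Leibler divergence from the prior. The function class is arbitrary, no completeness, coverage or reset assumption is made, and the rewards and transitions may be replaced at every episode. For $N$ candidate value functions that differ by at most $b$ temperature units, the minimax regret is $e^bH\sigma^2\log N$, up to a polynomial in $b$. Here $H$ is the horizon and $\sigma\ge1$ is the noise level. We then obtain the optimal regret rate under smooth drift. Finally, for linear value functions with exploring starts, we show that the exponential factor depends only on the drift between consecutive tasks.

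## 1 Introduction

Transfer learning aims to reduce the experience that a reinforcement learning (RL) agent needs on a new task by reusing what it learned on earlier ones [3]. Value functions are an attractive thing to transfer, since they can be far simpler than the environments that produce them. Tirinzoni et al. [2] therefore replace the distribution over tasks with the distribution it induces over optimal value functions. Canonaco et al. [1] let this distribution change with time and estimate it by a kernel method.

Both works rest on the premise that predicting the optimal value function is enough to act well. Their analyses do not establish this. They bound a Bellman error under a fixed sampling distribution, and the bounds contain a variance term that does not vanish in stochastic tasks.

The obstacle is a general one. Knowing a small class that contains the optimal value function, a condition called *realizability*, does not by itself make RL tractable [4, 5]. Positive results add closure of the class under the Bellman operator (*completeness*) [6], deterministic transitions [7, 8], resets [9, 10], or strong conditions on the data [11]. For changing tasks, the standard results also limit the variation of rewards and transitions [13, 14].

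In this paper, we prove the premise for the regularized (mellowmax) objective used in [1, 2], and we determine its price.

- We bound the regret on any sequence of tasks by how well the prior predicts their optimal value functions (Theorem 4.1). None of the above conditions is needed.
- We show that the bound has the optimal dependence on the horizon, the noise and the size of the class, and that its factor $e^b$ is necessary (Theorem 4.2).
- We derive guarantees for the prior of [1], for transfer without solved source tasks, and for smooth drift, where the rate is minimax (Sections 5.1 and 5.2).
- We show that a task that needs exponentially many samples on its own can be solved with polynomially many at the end of a slowly drifting sequence (Theorem 5.4).

## 2 Preliminaries

We introduce the interaction protocol in Section 2.1 and the priors in Section 2.2.

### 2.1 Reinforcement Learning Background

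A task is a Markov decision process with horizon $H$, an arbitrary state space and a finite action set. The state includes the stage $h$, and rewards may be random. All functions are assumed bounded and measurable.

We fix a reference policy $\pi_{\rm ref}$ and measure rewards in units of the temperature. Thus, for mellowmax parameter $\kappa$, all rewards and values are multiplied by $\kappa$. For a function $Q(s,a)$, let
$$V_Q(s)=\log\sum_a\pi_{\rm ref}(a|s)e^{Q(s,a)},\qquad \pi_Q(a|s)=\pi_{\rm ref}(a|s)e^{Q(s,a)-V_Q(s)},$$
with $V_Q=0$ at stage $H+1$. A uniform $\pi_{\rm ref}$ gives the mellowmax. The regularized return is
$$J(\pi)=\mathbb E_\pi\sum_{h=1}^H\Big(r_h-\log\frac{\pi(a_h|s_h)}{\pi_{\rm ref}(a_h|s_h)}\Big).$$
The optimal value function satisfies $Q^*(s,a)=\mathbb E[r+V^*(s')\mid s,a]$, where $V^*=V_{Q^*}$. The optimal policy is $\pi^*=\pi_{Q^*}$. Indeed, substituting this equation into $J$ and telescoping gives
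$$J(\pi^*)-J(\pi)=\mathbb E_\pi\sum_{h=1}^H D_{KL}\big(\pi(\cdot|s_h)\,\|\,\pi^*(\cdot|s_h)\big).\tag{1}$$

In episode $t=1,2,\dots$ the agent selects a policy $\pi_t$ and observes one trajectory of a task $\mathcal M_t$. The initial distribution, transitions and rewards of $\mathcal M_t$ are unknown and may depend arbitrarily on the past. This covers a fixed target task, tasks drawn from a time-variant distribution, and adversarial tasks. The regret of the episode, $R_t=J_t(\pi_t^*)-J_t(\pi_t)$, is measured against the optimal policy of that episode's own task.

### 2.2 Time-Variant Priors over Value Functions

A *hypothesis* $\theta\in\Theta$ is a sequence $(Q_{\theta,t})_{t\ge1}$ of guesses for $(Q_t^*)_{t\ge1}$. A *prior* is a probability distribution $p$ on $\Theta$. Priors on constant sequences describe transfer to one target task. General priors also describe how the value function moves.

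Variational transfer [1, 2] selects a posterior $q$ by minimizing the squared temporal difference (TD) error plus a multiple of $D_{KL}(q\|p)$. In expectation, the squared TD error equals the squared Bellman error plus a variance that depends on the hypothesis. Its minimizer therefore need not be $Q^*$. The update introduced next is linear in the TD error, so it has no such bias.

## 3 Q-Learning on the Prior

We work under two assumptions, with $b$ and $\sigma$ known.

**Assumption 3.1 (Bounded spread).** For every $t$, any two functions in $\{Q_{\theta,t}:\theta\in\Theta\}\cup\{Q_t^*\}$ differ by at most $b$ in the supremum norm.

**Assumption 3.2 (Bounded noise).** For every $t$ and $h$, $|r_h+V_t^*(s_{h+1})-Q_t^*(s_h,a_h)|\le\sigma$ almost surely.

Define
$$K=e^bH(1+b+\sigma^2),\qquad \eta=\frac1{200K}.$$

**Algorithm 1 (Q-learning on the prior).** Set $w_1=p$. In episode $t$:

1. Form $\bar Q_t=\log\int e^{Q_{\theta,t}}\,dw_t(\theta)$.
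2. Run $\pi_t=\pi_{\bar Q_t}$ and record the TD errors $\delta_h=r_h+V_{\bar Q_t}(s_{h+1})-\bar Q_t(s_h,a_h)$.
3. Set $dw_{t+1}(\theta)=\big(1+\eta\,G_t(Q_{\theta,t})\big)\,dw_t(\theta)$, where
$$G_t(Q)=\sum_{h=1}^H\Big(1+\frac hH\Big)\Big(e^{(Q-\bar Q_t)(s_h,a_h)}-1\Big)\delta_h .$$

The derivative of $\bar Q_t$ with respect to the weight of $\theta$ is $e^{Q_{\theta,t}-\bar Q_t}$. Step 3 is therefore a multiplicative form of the usual Q-learning update.

The step can also be read as a bet. At each visited pair, hypothesis $\theta$ stakes $e^{Q_{\theta,t}-\bar Q_t}-1$ on the agent's TD error. By the definition of $\bar Q_t$, the stakes average to zero. Hence, on every trajectory,
$$\int G_t(Q_{\theta,t})\,dw_t(\theta)=0,\tag{2}$$
and the total weight stays equal to one.

The central fact is that the true value function wins this bet in expectation, by at least the agent's regret. Let $\Phi(u)=e^u-1-u\ge0$. Let $\mathbb E_t$ denote expectation over the trajectory of episode $t$, given the past and $\mathcal M_t$. We measure the estimation error by
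$$W_t=\frac1H\,\mathbb E_t\sum_{h=1}^H\Phi\big((Q^*_t-\bar Q_t)(s_h,a_h)\big).$$

**Lemma 3.3 (The true value function gains the regret).** In every task,
$$\mathbb E_t\,G_t(Q_t^*)\ge R_t+W_t .$$

The lemma follows from an exact identity, proved in Appendix A. Each unit of regret thus increases the weight of a correct hypothesis by a fixed factor, while by (2) that weight can never exceed one.

Before turning this into a theorem, we comment on the assumptions. They only fix scales. If all returns lie in $[0,B]$, clipping the hypotheses to this interval gives $b=B$, and $\sigma$ is of order $B$. However, $b$ measures the disagreement among candidates and not their size, so it can be much smaller than $B$ when the tasks are related. Even for $b=1$, the policies of two candidates can give a trajectory probabilities whose ratio is exponential in $H$. Importance sampling over trajectories would therefore not yield the results below.

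## 4 Finite Sample Analysis

We allow every hypothesis to be wrong, and charge its error only where the agent goes:
$$\varepsilon_t(\theta)=\frac1H\,\mathbb E_t\sum_{h=1}^H(Q_{\theta,t}-Q_t^*)^2(s_h,a_h)\le\|Q_{\theta,t}-Q_t^*\|_\infty^2 .$$
The *free energy* of the prior after $n$ episodes is
$$F_n=-2\log\int e^{-\frac12\sum_{t\le n}\varepsilon_t(\theta)}\,dp(\theta)=\inf_q\Big\{\mathbb E_{\theta\sim q}\sum_{t\le n}\varepsilon_t(\theta)+2D_{KL}(q\|p)\Big\}.\tag{3}$$
The second equality is the Gibbs variational formula.

**Theorem 4.1 (Bound on the regret).** Under Assumptions 3.1 and 3.2, for any prior and any sequence of tasks, Algorithm 1 satisfies, with probability at least $1-\alpha$ and simultaneously for all $n$,
$$\sum_{t=1}^n\Big(R_t+\frac{W_t}2\Big)\le200\,e^bH(1+b+\sigma^2)\Big(F_n+\log\frac1\alpha\Big).$$

The proof is in Appendix B. Expression (3) has the form of the variational objective of [1, 2]. It contains no variance term, and it controls the return of the policies that are actually executed.

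Suppose, for example, that $p$ is uniform on $N$ hypotheses, one of which is correct. Then $F_n\le2\log N$, so the total regret is $O(K\log(N/\alpha))$ however many episodes are played. This holds even if no two episodes have the same transitions.

The next result shows that the bound is essentially optimal, already for a fixed task.

**Theorem 4.2 (Lower bound).** Let $b\ge3$, $H\sigma\ge4b$ and $N\ge e^b$. There is a class of at most $N$ functions with the following property. For every algorithm and every $n$, there is a fixed task whose $Q^*$ belongs to the class, for which Assumptions 3.1 and 3.2 hold and
$$\mathbb E\sum_{t=1}^nR_t\ge\frac15\min\Big\{n,\ \frac{e^bH\sigma^2\log N}{800\,b^3}\Big\}.$$

The proof is in Appendix C. For $\sigma\ge1$ and large $n$, the two theorems identify the minimax expected regret as $e^bH\sigma^2\log N$, up to a factor $O(b^4)$. In particular, changes in the environment that preserve $Q^*$ increase the minimax regret by at most this factor.

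## 5 Temporal Dynamics

Theorem 4.1 reduces time-variant transfer to the choice of a prior with small free energy. We consider three kinds of temporal structure.

### 5.1 Time-Variant Task Distributions

After normalization, the estimator of [1] is a Gaussian mixture $p=\sum_jc_j\,\mathcal N(\theta_j,\tau^2I)$ on $\mathbb R^d$. The $\theta_j$ are the source solutions, and the weights $c_j$ come from a temporal kernel.

**Corollary 5.1 (Kernel prior).** Consider a fixed target with $Q^*=\phi^\top\theta^*$ and $\|\phi\|_2\le1$. Suppose $Q^*$ takes values in a known interval of length $b$, and let $Q_\theta$ be $\phi^\top\theta$ clipped to that interval. Then Theorem 4.1 holds with
$$F_n\le d\log(1+n\tau^2)-2\log\sum_jc_j\exp\Big(-\frac{\|\theta^*-\theta_j\|_2^2}{2(\tau^2+1/n)}\Big).$$

*Proof.* Use $\varepsilon_t(\theta)\le\|\theta-\theta^*\|_2^2$ in (3) and evaluate the Gaussian integral. ∎

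This corollary assumes that the sources have been solved. In a lifelong setting they have not, but the same kind of guarantee remains available.

**Corollary 5.2 (Transfer without solved sources).** Suppose that all the $Q_t^*$ lie in a countable class of diameter at most $b$. Let $\hat p_t(\cdot\mid Q_1,\dots,Q_{t-1})$ be any rule that forecasts the next value function from the previous ones. With the prior on sequences generated by this rule, Theorem 4.1 holds with
$$F_n\le2\sum_{t=1}^n\log\frac1{\hat p_t(Q_t^*\mid Q_1^*,\dots,Q_{t-1}^*)}.$$

*Proof.* Restrict the integral in (3) to the sequences that begin with $Q_1^*,\dots,Q_n^*$. ∎

The agent never observes any $Q_t^*$, yet it is charged as if the forecaster had been given all the previous ones. If the $Q_t^*$ are independent with laws $P_t$, the expectation of the sum is the total entropy of the $P_t$ plus $\sum_t\mathbb E\,D_{KL}(P_t\|\hat p_t)$. Every Kullback-Leibler guarantee for estimating a drifting distribution on the class thus becomes a regret guarantee.

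### 5.2 Smooth Drift

Let $\mathcal H_\beta$ be the unit Hölder ball of order $\beta>0$ on $[0,1]$, whose members are in particular bounded by one. Suppose that $Q_t^*=\phi^\top\theta(t/n)$ for $t\le n$. Here $\phi$ takes values in $\mathbb R^d$ with $\|\phi\|_1\le1$, and each coordinate of $\theta(\cdot)$ belongs to $\mathcal H_\beta$. No regularity in time is imposed on the rewards or transitions.

**Theorem 5.3 (Minimax regret under smooth drift).** Let $n\ge d$ and let Assumption 3.2 hold. With a suitable prior, the regret of Algorithm 1 is, with probability at least $1-\alpha$, at most
$$C_\beta H(1+\sigma^2)\Big(d^{\frac{2\beta}{2\beta+1}}n^{\frac1{2\beta+1}}+\log\frac1\alpha\Big).$$
Conversely, let $H=1$, $\sigma=2$ and $n\ge\max\{d,n_\beta\}$. There are features for which every algorithm has worst-case expected regret at least $c_\beta\,d^{\frac{2\beta}{2\beta+1}}n^{\frac1{2\beta+1}}$. The positive constants $C_\beta,c_\beta,n_\beta$ depend only on $\beta$.

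The proof is in Appendix D. This is the rate of nonparametric regression of the path $\theta(\cdot)$.

### 5.3 Slow Drift at Low Temperature

At low temperature, the values span many temperature units and $e^b$ is large. Temporal structure can remove this cost, because the hypotheses can be recentered at each task.

We state this result for the discounted linear setting of [1]. Tasks $\mathcal M_0,\dots,\mathcal M_n$ have discount factor $\gamma\in[1/2,1)$ and rewards bounded by $R_{\max}$. The function $Q_i^*$ is the fixed point of the $\gamma$-contraction
$$T_iQ(s,a)=\mathbb E[r+\gamma V_Q(s')\mid s,a].$$
We assume that $Q_i^*=\phi^\top\theta_i$, for a known feature map with compact range in $\mathbb R^d$, and that $Q_0^*$ is known. The sequence has *speed* $v$ if $\|Q_i^*-Q_{i-1}^*\|_\infty\le v$ for all $i$.

**Theorem 5.4 (Speed limit for tracking).** Let $\epsilon\in(0,1]$.

(a) There is an algorithm that, given the speed $v$, estimates every $Q_i^*$ within $\epsilon$ in the supremum norm, with probability at least $1-\alpha$. It only runs trajectories that start from at most $d$ fixed state-action pairs of its choice. The number of transitions it uses per task is at most
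$$e^{3v}\cdot\mathrm{poly}\Big(d,\ \frac1{1-\gamma},\ R_{\max},\ v,\ \frac1\epsilon,\ \log\frac n\alpha\Big).$$

(b) There is a family of instances with $n=1$, speed $v$ and $R_{\max}=v$ on which accuracy $\epsilon=1$, with probability $1/2$, requires at least $(e^{\min\{d,v\}/300}-3)/4$ transitions. This holds even if any state-action pair may be queried.

(c) Every target task in (b) is the last task of a sequence with speed $1$, $n=\lceil v\rceil$ and the same $\mathcal M_0$.

The proof is in Appendix E. By (a) and (b), the cost of tracking is polynomial when the speed is logarithmic in the problem parameters, and it grows exponentially with the speed until $v$ reaches $d$. By (a) and (c), when $v=d$, the intermediate tasks reduce the total cost of solving the same target from exponential to polynomial in $d$.

## 6 Related Works

The question and the model come from [1, 2]. The closest regret bound is that of Zhao et al. [6], who obtain logarithmic regularized regret in a fixed task under completeness and a bounded eluder dimension. Under those assumptions, their dependence on the inverse temperature is polynomial. Theorem 4.2 shows that this is impossible for general classes. Realizability alone is used in [7, 8], with deterministic transitions.

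For stochastic transitions, completeness has been avoided through resets [9, 10] or through strong conditions on the data and the dynamics [11]. Van der Laan and Kallus [12] avoid it in soft fitted Q-iteration by reweighting the data with occupancy ratios. They obtain contraction near the solution or at high temperature, and they chain warm starts across temperatures, as we do across tasks in Theorem 5.4. To our knowledge, Theorem 4.1 is the first regret bound for an arbitrary realizable class, with stochastic transitions and ordinary trajectories, that is polynomial in $H$ and logarithmic in the size of the class at fixed $b$.

Dynamic regret bounds for RL usually depend on the variation of rewards and transitions [13, 14]. With unrestricted changes of both, even competing with the best fixed policy is exponentially hard in the horizon [15]. Our bounds depend on the changes only through the sequence $(Q_t^*)$. A single approximate value function has been used as advice in tabular tasks [16] and in deterministic generation with backtracking [17].

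Several of our ingredients have earlier sources. Combining value functions by a log-sum-exp is known from the composition of linearly solvable and deterministic tasks [18, 19]. Step 3 has the form of the Prod update [20], and its self-normalization resembles Soft-Bayes [21]. Choosing a forecast at which all bets cancel is the idea of defensive forecasting [22]. Multiplicative updates were applied to TD learning in [23]. For policy evaluation with a quadratic potential, analogues of Lemma 3.3 underlie the classical analyses of TD learning [24, 25]. What is new here is that the potential $\Phi$ extends the argument to control, where the additional term is exactly the regret.

Appendices C and D use standard testing arguments [26, 27]. The construction in Theorem 5.4(b) adapts that of Wang, Wang and Kakade [5] to discounted, regularized tasks.

## 7 Discussion and Conclusions

We have shown that, in regularized RL, a prior that predicts optimal value functions is enough to act well, whatever else changes from task to task. Up to a polynomial in $b$, the worst-case regret is $e^bH\sigma^2$ per unit of prediction loss.

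The results have three limits. First, they concern the regularized objective, and Theorem 4.2 rules out a comparable bound as the temperature vanishes. Second, Algorithm 1 integrates over the hypotheses. This takes time linear in $N$ for a finite library of source solutions, but we make no computational claim for continuous classes. Third, Theorem 5.4(a) needs exploring starts. It remains open whether linear value functions can be tracked at low temperature from the initial distribution alone.

## A Proof of Lemma 3.3

Fix an episode and drop the index $t$. Along the trajectory, define
$$f_h=(Q^*-\bar Q)(s_h,a_h),\qquad x_h=(V^*-V_{\bar Q})(s_h),\qquad y_h=e^{f_h},$$
$$g_h=f_h-x_{h+1},\qquad \zeta_h=r_h+V^*(s_{h+1})-Q^*(s_h,a_h).$$
Then $x_{H+1}=0$ and $\delta_h=\zeta_h+g_h$. By the Bellman equation, $\zeta_h$ has mean zero given the trajectory up to $(s_h,a_h)$.

Since $a_h\sim\pi_{\bar Q}(\cdot|s_h)$,
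$$\mathbb E[e^{f_h}\mid s_h]=\sum_a\pi_{\rm ref}(a|s_h)\,e^{Q^*(s_h,a)-V_{\bar Q}(s_h)}=e^{x_h}.$$
Moreover, $x_h-f_h=\log\big(\pi_{\bar Q}(a_h|s_h)/\pi^*(a_h|s_h)\big)$. Therefore
$$\mathbb E[\Phi(f_h)-\Phi(x_h)]=\mathbb E[x_h-f_h]=\mathbb E\,D_{KL}\big(\pi_{\bar Q}(\cdot|s_h)\,\|\,\pi^*(\cdot|s_h)\big)=:\rho_h\ge0,\tag{4}$$
and $\sum_h\rho_h=R$ by (1).

Expanding the definition of $\Phi$ shows that, for all real $f$ and $x$,
$$(e^f-1)(f-x)=\Phi(f)-\Phi(x)+e^f\,\Phi(x-f).$$
Apply this to $(f_h,x_{h+1})$, sum over $h\ge k$, and take expectations. The terms containing $\zeta_h$ vanish and $\Phi(x_{H+1})=0$. By (4), we obtain
$$\mathbb E\sum_{h\ge k}(y_h-1)\delta_h=\mathbb E\,\Phi(f_k)+\sum_{h>k}\rho_h+\mathbb E\sum_{h\ge k}y_h\Phi(-g_h).\tag{5}$$

Call this quantity $I_k$, and set $S=\mathbb E\sum_{h=1}^Hy_h\Phi(-g_h)\ge0$. All terms on the right of (5) are nonnegative, so $I_k\ge\mathbb E\,\Phi(f_k)$. Also $\mathbb E\,\Phi(f_1)\ge\rho_1$ by (4), so $I_1\ge R+S$. Since $h/H=\frac1H\sum_k\mathbf 1\{k\le h\}$,
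$$\mathbb E\,G(Q^*)=I_1+\frac1H\sum_{k=1}^HI_k\ge R+S+W.\tag{6}$$
This proves the lemma. ∎

## B Proof of Theorem 4.1

We keep the notation of Appendix A.

Suppose that $w_t$ is a probability measure. By Assumption 3.1, $\bar Q$ is within $b$ of $Q^*$ and of every $Q_\theta$. Hence $|f_h|\le b$, $|x_h|\le b$ and $|g_h|\le2b$, and
$$|G(Q_\theta)|\le2He^b(\sigma+2b)\le4K.$$
Thus $|\eta G(Q_\theta)|\le1/50$. Together with (2), this shows by induction that every $w_t$ is a probability measure.

We will use three elementary inequalities:
$$(y_h-1)^2\le2e^b\,\Phi(f_h),\qquad (y_h-1)^2\le e^by_h,\qquad g_h^2\le2(1+b)\,\Phi(-g_h).\tag{7}$$

- The first follows by integrating $(\Phi'^2)'=2\Phi'\Phi''$ from $0$ to $f_h$, because $\Phi''\le e^b$ on $[-b,b]$.
- The second follows from $e^{-b}\le y_h\le e^b$, by treating $y_h\ge1$ and $y_h\le1$ separately.
- The third follows from $\Phi(u)\ge u^2/(2+|u|)$. This is clear for $u\ge0$. For $u<0$ it is equivalent to the standard inequality $e^{-|u|}\ge(2-|u|)/(2+|u|)$.

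**Lemma B.1 (Moments of the gain).** For every $\theta$, writing $\varepsilon=\varepsilon(\theta)$,
$$\mathbb E\,G(Q_\theta)\ge R+W+\frac S2-16K\varepsilon,\qquad \mathbb E\,G(Q_\theta)^2\le48KW+24KS+48K^2\varepsilon .$$

*Proof.* Let $c_h=1+h/H\le2$, $u_h=(Q_\theta-Q^*)(s_h,a_h)$ and $\Delta_h=e^{f_h+u_h}-e^{f_h}$. Both exponents are at most $b$, so $|\Delta_h|\le e^b\min\{1,|u_h|\}$. Also $\mathbb E\sum_hu_h^2=H\varepsilon$.

*First moment.* Since the $\zeta_h$ are conditionally centered,
$$\mathbb E\,G(Q_\theta)=\mathbb E\,G(Q^*)+\mathbb E\sum_hc_h\Delta_hg_h .$$
If $|u_h|\le1$, then $|\Delta_h|\le2y_h|u_h|$. The arithmetic-geometric mean inequality and (7) give
$$c_h|\Delta_hg_h|\le4y_h|u_hg_h|\le\frac{y_hg_h^2}{4(1+b)}+16(1+b)y_hu_h^2\le\frac12y_h\Phi(-g_h)+16(1+b)e^bu_h^2 .$$
If $|u_h|>1$, then $c_h|\Delta_hg_h|\le4be^b$, so the final bound still holds. Summing over $h$ and using (6) proves the first claim.

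*Second moment.* Write $G(Q_\theta)=A_1+A_2+A_3$, where
$$A_1=\sum_hc_h(y_h-1+\Delta_h)\zeta_h,\qquad A_2=\sum_hc_h(y_h-1)g_h,\qquad A_3=\sum_hc_h\Delta_hg_h .$$
The terms of $A_1$ are martingale differences, so (7) gives
$$\mathbb EA_1^2\le8\sigma^2\,\mathbb E\sum_h\big[(y_h-1)^2+\Delta_h^2\big]\le16\sigma^2e^bHW+8\sigma^2e^{2b}H\varepsilon .$$
By Cauchy-Schwarz and (7),
$$\mathbb EA_2^2\le4H\,\mathbb E\sum_h(y_h-1)^2g_h^2\le8(1+b)e^bHS,$$
$$\mathbb EA_3^2\le4H\,\mathbb E\sum_h\Delta_h^2g_h^2\le16b^2e^{2b}H^2\varepsilon .$$
The second claim follows from $G(Q_\theta)^2\le3(A_1^2+A_2^2+A_3^2)$ and $e^{2b}H^2(\sigma^2+b^2)\le K^2$. ∎

We can now prove the theorem. For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Since $2\eta=1/(100K)$, Lemma B.1 gives
$$\mathbb E_t\frac1{1+\eta G_t(Q_{\theta,t})}\le1-\eta\Big(R_t+\frac{W_t}2-17K\varepsilon_t(\theta)\Big)\le\exp\Big(-\eta\Big(R_t+\frac{W_t}2\Big)+\varepsilon_t(\theta)\Big).\tag{8}$$

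Define
$$L_n=\sum_{t\le n}\Big(R_t+\frac{W_t}2\Big),\qquad \Lambda_n(\theta)=\prod_{t\le n}\big(1+\eta G_t(Q_{\theta,t})\big),\qquad M_n(\theta)=\frac{\exp\big(\eta L_n-\sum_{t\le n}\varepsilon_t(\theta)\big)}{\Lambda_n(\theta)}.$$
The quantities $R_t$, $W_t$ and $\varepsilon_t(\theta)$ are determined before the trajectory of episode $t$ is drawn. By (8), $M_n(\theta)$ is therefore a nonnegative supermartingale with $M_0=1$, and so is $\int M_n\,dp$. By Ville's maximal inequality, with probability at least $1-\alpha$ we have $\int M_n\,dp\le1/\alpha$ for all $n$.

On the other hand, $\int\Lambda_n\,dp=w_{n+1}(\Theta)=1$. On the above event, Cauchy-Schwarz gives
$$e^{(\eta L_n-F_n)/2}=\int\sqrt{M_n\Lambda_n}\,dp\le\alpha^{-1/2}.$$
Taking logarithms yields $\eta L_n\le F_n+\log(1/\alpha)$. ∎

## C Proof of Theorem 4.2

*Construction.* Take $A=\lfloor e^b\rfloor\ge20$ actions, a uniform reference policy, and $m=\lfloor(\log N)/b\rfloor$ equally likely initial states. Action $a$ in initial state $i$ leads into a deterministic corridor labelled $(i,a)$, in which later actions have no effect.

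A task is indexed by $(j_1,\dots,j_m)\in\{1,\dots,A\}^m$, so there are $A^m\le N$ tasks. Given $(i,a)$, the $H$ rewards are independent and take the values $\pm\sigma/2$. Their mean is $b/H$ if $a=j_i$, and zero otherwise.

At stage $h$, the function $Q^*$ equals $b(H-h+1)/H$ on the branches $(i,j_i)$ and zero elsewhere. The class of these functions satisfies Assumption 3.1. The noise is at most $\sigma/2+b/H\le\sigma$.

*Regret of one episode.* We have $\pi^*(j_i|i)=e^b/(e^b+A-1)\ge1/2$. By (1) and Pinsker's inequality,
$$R_t\ge\frac1m\sum_i2\Big(\frac12-\pi_t(j_i|i)\Big)_+^2\ge\frac12-\frac2m\sum_i\pi_t(j_i|i).\tag{9}$$

*Information.* Draw the task uniformly. Fix $i$ and condition on the indices of the other initial states. Let $\mathbb P_j$ be the law of the first $t-1$ episodes when $j_i=j$. Let $\mathbb P_0$ be their law when all branches of $i$ have mean zero. Let $n_j$ be the number of visits to branch $(i,j)$, so that $\sum_j\mathbb E_0n_j=(t-1)/m$.

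Put $z=b/(H\sigma)\le1/4$. The divergence of a fair coin from a coin with success probability $1/2+z$ is $-\frac12\log(1-4z^2)\le4z^2$. The chain rule gives $D_{KL}(\mathbb P_0\|\mathbb P_j)\le4Hz^2\,\mathbb E_0n_j$. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_j\mathbb E_j\,\pi_t(j|i)\le\frac1A+\sqrt{\frac{2(t-1)b^2}{mAH\sigma^2}} .$$
The right side is at most $3/20$ whenever $t-1\le n_0:=mAH\sigma^2/(200b^2)$. By (9), each such episode has average regret at least $1/5$.

There are at least $\min\{n,n_0\}$ such episodes. Since $m\ge(\log N)/(2b)$ and $A\ge e^b/2$, some task satisfies the stated bound. ∎

## D Proof of Theorem 5.3

*Upper bound.* For $\xi\le1$, the ball $\mathcal H_\beta$ contains a $\xi$-net in the supremum norm with at most $\exp(C_\beta\xi^{-1/\beta})$ elements [28]. Let $p$ be uniform on the $d$-fold product of this net. Since $\|\phi\|_1\le1$, Assumption 3.1 holds with $b=2$, and some hypothesis has $\varepsilon_t\le\xi^2$ for all $t$. Hence
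$$F_n\le n\xi^2+2C_\beta\,d\,\xi^{-1/\beta}.$$
Take $\xi=(d/n)^{\beta/(2\beta+1)}$ and apply Theorem 4.1.

*Lower bound.* Take $d$ equally likely states and two actions, with a uniform reference policy. In state $i$, the first action has feature $e_i$ and a reward in $\{-1,1\}$ with mean $\theta_i(t/n)$. The second action has feature and reward zero.

Let $k=\lceil(n/d)^{1/(2\beta+1)}\rceil$, which is at most $n/2$ for $n\ge n_\beta$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. With independent uniform signs $\omega_{il}$, set
$$\theta_i(x)=\mu\sum_{l=0}^{k-1}\omega_{il}\,\psi(kx-l),\qquad \mu=c\,k^{-\beta}.$$
For small $c=c(\beta)$, these functions belong to $\mathcal H_\beta$.

Flipping $\omega_{il}$ affects at most $2n/k$ episodes, and in each of them state $i$ appears with probability $1/d$. The divergence between the two laws of the whole interaction is therefore $O(n\mu^2/(kd))=O(c^2)$. For small $c$, their total variation distance is at most $1/2$.

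Consider a time $t$ with $kt/n-l\in[1/4,3/4]$ for some $l$. There are at least $n/4$ such times. The optimal policies $\pi_+$ and $\pi_-$ in state $i$, for the two values of $\omega_{il}$, are at total variation distance $\tanh(\mu/2)\ge\mu/3$. By Pinsker's inequality, every $\pi$ satisfies
$$D_{KL}(\pi\|\pi_+)+D_{KL}(\pi\|\pi_-)\ge\mu^2/9 .$$
Integrate this against the minimum of the two laws, which has mass at least $1/2$, and average over the signs and over $i$. This gives $\mathbb ER_t\ge\mu^2/36$. The total is at least $n\mu^2/144$, which has the stated order. ∎

## E Proof of Theorem 5.4

*Part (a).* We may assume that the features span $\mathbb R^d$. Choose state-action pairs $z_1,\dots,z_d$ that maximize $|\det(\phi(z_1),\dots,\phi(z_d))|$, as in [29]. By Cramer's rule, every feature vector is a combination of the $\phi(z_l)$ with coefficients in $[-1,1]$. It therefore suffices to estimate each $Q_i^*(z_l)$ within $\epsilon/d$ and to interpolate.

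By induction, we have a linear function $Q^0$ within $\epsilon\le1$ of $Q_{i-1}^*$. It is then within $B=v+1$ of $Q^*=Q_i^*$. Fix $l$ and a number of episodes $m\ge2$, and let $H=\lceil\log(B^2m)/(1-\gamma)\rceil$, so that $\gamma^H\le1/(B^2m)$. We simulate the following task of horizon $H$.

- It starts at $z_l$. The reference policy at stage one is the point mass on the action of $z_l$.
- After each step, it moves with probability $1-\gamma$ to an absorbing state with zero reward.
- If it is not absorbed after step $H$, the value $V_{Q^0}(s_{H+1})$, computed as in the discounted task, is added to the last reward.

At non-absorbed states of stage $h$, the optimal value function of this task is $T_i^{H-h+1}Q^0$. This is within $\gamma^{H-h+1}B$ of $Q^*$.

As hypotheses, take an $m^{-1/2}$-net of the linear functions within $B$ of $Q^0$, extended by zero on the absorbing state. By the volume bound, the net can be chosen with at most $(3B\sqrt m)^d$ elements. Assumptions 3.1 and 3.2 hold with $b=3B$ and $\sigma=3R_{\max}/(1-\gamma)+2B$.

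Stage $h$ is reached without absorption with probability $\gamma^{h-1}$. The hypothesis nearest to $Q^*$ therefore has
$$\varepsilon_t\le\frac2m+2B^2\max_h\gamma^{h-1}\gamma^{2(H-h+1)}\le\frac4m .$$

Run Algorithm 1 for $m$ episodes with the uniform prior, and let $\hat Q$ be the average of the values $\bar Q_t(z_l)$. We have $W_t\ge\Phi\big(T_i^HQ^0(z_l)-\bar Q_t(z_l)\big)/H$. By Theorem 4.1 and the convexity of $\Phi$, with probability at least $1-\alpha/(nd)$,
$$\Phi\big(T_i^HQ^0(z_l)-\hat Q\big)\le\frac{400KH}m\Big(4+2d\log(3B\sqrt m)+\log\frac{nd}\alpha\Big).$$
Recall that $\Phi(u)\ge u^2/(2+|u|)$, and note that $|T_i^HQ^0(z_l)-Q^*(z_l)|\le1/m$. Hence $|\hat Q-Q^*(z_l)|\le\epsilon/d$ for some $m$ equal to $e^{3v}$ times a polynomial in the stated parameters. Each task uses at most $dmH$ transitions. A union bound over $l$ and $i$ completes the proof.

*Part (b).* Let $A=\lfloor e^{\min\{d,v\}/300}\rfloor$. We may assume $A\ge3$, since otherwise the claim is empty. In particular, $v\ge300$. Random sign vectors and Hoeffding's inequality give unit vectors $u_1,\dots,u_A\in\mathbb R^d$ with $|\langle u_a,u_{a'}\rangle|\le1/8$ for $a\ne a'$.

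There are $A$ actions, with a uniform reference policy. The states are $1,\dots,A$, together with an absorbing state whose features and rewards are zero. Put $k_{ss}=0$, and
$$k_{sa}=\langle u_s,u_a\rangle+\tfrac14\in[\tfrac18,\tfrac38]\quad\text{for }a\ne s.$$
The pair $(s,a)$ has feature $k_{sa}u_a$. It leads to state $a$ with probability $k_{sa}/\gamma\le3/4$, and otherwise to the absorbing state.

For $\|\theta\|_2\le v$, let $Q_\theta=\phi^\top\theta$. Define the task $\mathcal M(\theta)$ by rewards in $\{-v,v\}$ with mean
$$r_\theta(s,a)=k_{sa}\big(\langle u_a,\theta\rangle-V_{Q_\theta}(a)\big).$$
These means are at most $\frac38(v+\frac38v)\le v$ in absolute value. By construction, $Q_\theta$ is the optimal value function of $\mathcal M(\theta)$. We take $\mathcal M_0=\mathcal M(0)$ and $\mathcal M_1=\mathcal M(vu_j)$, with $j$ uniform. This sequence has speed at most $v$.

Let $\theta=vu_j$. In a state $a\ne j$, action $j$ has value $vk_{aj}\ge v/8$, while every other action has value at most $3v/64$. Thus
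$$V_{Q_\theta}(a)=vk_{aj}-\log A+\iota_a,\qquad 0\le\iota_a\le Ae^{-5v/64}\le1/A .$$
It follows that
$$r_\theta(s,a)=k_{sa}\big(\log A-v/4-\iota_a\big)\quad\text{for all }s\text{ and all }a\ne j .$$

Couple the run on $\mathcal M_1$ with a run on a comparison task whose mean rewards are $k_{sa}(\log A-v/4)$. The comparison task does not depend on $j$. With $m$ queries, the comparison run uses action $j$ with probability at most $m/A$. The probability that the coupling fails at a query of another action is also at most $m/A$. The algorithm therefore identifies $j$ with probability at most $(2m+1)/A$.

The value functions for two different indices are at distance at least $5v/64>2$, so an estimate of accuracy one identifies $j$. Success with probability $1/2$ thus requires $m\ge(A-2)/4$, which gives the stated bound.

*Part (c).* Take $\mathcal M_i=\mathcal M\big(iv\,u_j/\lceil v\rceil\big)$ for $i=0,\dots,\lceil v\rceil$. Since $\|\phi\|_2\le1$, this sequence has speed at most one. ∎
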